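# Learning Noisy Hamiltonians with Bounded Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romanov *et al.* showed that, with noiseless ancillas, the Hamiltonian disjoint from the dissipator (HDD) of an unknown $M$-sparse $n$-qubit Lindbladian can be learned at the Heisenberg limit. We ask how many ancillas this task requires and what precision remains with fewer. We prove that the threshold is $\min\{n,\log_2M-n\}$, up to an additive constant. Above it, a Clifford protocol learns the HDD in evolution time $\widetilde O(M/\varepsilon)$, and it needs no ancilla at all when $M\le 2^{n-3}$. Below it, every adaptive protocol is standard-quantum limited in the worst case, even for one coefficient under known noise. We then determine the optimal scaling exponent for estimating one Hamiltonian parameter under any known Markovian noise with any fixed number of ancillas. The Heisenberg limit is attainable if and only if an exact error-correcting code that retains the signal fits in the available qubits. The exponent is always rational, and every rational number between 1 and 2 occurs. The dichotomy between the Heisenberg and standard quantum limits therefore fails when memory is bounded.

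## I. Introduction

In a closed system, estimating a Hamiltonian coefficient to accuracy $\varepsilon$ takes evolution time of order $1/\varepsilon$, the Heisenberg limit (HL). Markovian noise usually raises this to $1/\varepsilon^2$, the standard quantum limit (SQL). For one parameter and known noise, with fast control and unlimited noiseless ancillas, these are the only possibilities. Quantum error correction (QEC) restores the HL exactly when the signal lies outside the Lindblad span [2, 3].

Romanov *et al.* [1] carried QEC into the ansatz-free setting, where neither the Hamiltonian terms nor the noise terms are known. Their learner recovers the HDD in time $\widetilde O(M^2/\varepsilon)$ with $n+O(\log M)$ noiseless ancillas. A variant uses $O(\log M)$ ancillas and time $\widetilde O(M^4\log n/\varepsilon)$.

A device whose noise has yet to be characterized is an unlikely source of noiseless qubits, so it matters whether they are needed. Some noise models admit no exact ancilla-free sensing code [4], and some restricted control schemes cannot reach the HL on a noisy qubit [5]. Neither fact excludes a protocol that uses approximate codes, changes them adaptively, and moves partial information into classical records. This raises the question: *how many noiseless qubits does Heisenberg-limited HDD learning require, and what can be achieved with fewer?*

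In this work, we locate the threshold to within eight qubits. Our algorithm builds its codes inside the noisy system, and it improves both the ancilla count and the evolution time of Ref. [1]. Our lower bounds allow arbitrary measurements, feedback and classical memory. They rest on one observation: if the environment is monitored, the states under two hypotheses span a two-dimensional code at every moment. The same observation gives the optimal scaling exponent for every fixed noise model.

## II. Overview of Results

We use the model of Ref. [1]. The generator is

$$
\mathcal L(\rho)=-i\sum_{P\in\mathcal S_H}h_P[P,\rho]+\sum_{P,Q\in\mathcal S_D}a_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big),\tag{1}
$$

where $\mathcal S_H$ and $\mathcal S_D$ are sets of nonidentity $n$-qubit Paulis, all coefficients have modulus at most 1, and $M\ge|\mathcal S_H|+|\mathcal S_D|^2$ is given. The *footprint* $\mathcal F_D$ consists of $\mathcal S_D$ and the products, modulo phase, of two distinct elements of $\mathcal S_D$. The HDD terms are the Hamiltonian terms outside $\mathcal F_D$.

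A **$q$-ancilla protocol** holds the system and $q$ noiseless qubits. It alternates queries $e^{t\mathcal L}\otimes\mathrm{id}$ with arbitrary quantum instruments on these $n+q$ qubits, following a finite decision tree. Durations may be arbitrarily short, and every choice may depend on earlier outcomes. Only the quantum memory carried across a query is limited. The cost $t_{\rm tot}$ is the largest total query time along a branch. Define

$$
q_\star=\min\{n,\ \log_2M-n\}.
$$

**Heisenberg-limited learning.** Three qubits above $q_\star$ suffice.

**Result 1 (HDD learning above the threshold).** *If $q\ge q_\star+3$, a $q$-ancilla protocol estimates $h_P$ to accuracy $\varepsilon$ for all $P\notin\mathcal F_D$, with high probability, in time*
$$t_{\rm tot}=\widetilde O(M/\varepsilon).$$
*It knows neither support and uses only Clifford gates and computational-basis measurements on the $n+q$ qubits. In particular, it is ancilla-free when $M\le2^{n-3}$.*

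**Optimality of the threshold.** Five qubits below $q_\star$, the HL is lost entirely.

**Result 2 (SQL below the threshold).** *If $0\le q\le q_\star-5$, there is a family of $M$-sparse Lindbladians with a known Pauli dissipator and one known HDD term whose coefficient costs every $q$-ancilla protocol*
$$t_{\rm tot}\ge\frac1{162\sqrt M\,\varepsilon^2}.$$

At fixed $M$, the demand for ancillas thus peaks at about $\frac12\log_2M$, for systems of about $\frac12\log_2M$ qubits. Larger systems need fewer.

**The exponent for a given noise model.** Now let $\mathcal L_\theta=\mathcal L_0-i\theta[G,\cdot]$, where $\mathcal L_0$ is known, with jump operators $J_\mu$, and $G$ is a known nonscalar Hermitian operator. Let $T_q(\varepsilon)$ be the infimum of $t_{\rm tot}$ over $q$-ancilla protocols that estimate every $\theta\in[-1,1]$ to accuracy $\varepsilon$ with probability at least $2/3$.

A *code* is an isometry $V$ from $\mathbb C^2$ into the $n+q$ qubits. A *recovery* is a channel back to $\mathbb C^2$ whose Kraus operators satisfy $R_jV\propto I$. Writing $X^\circ$ for the traceless part of $X$, define the logical signal and the logical error rate by

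$$
g(V)=\|(V^\dagger GV)^\circ\|_\infty,\qquad \Gamma(V)=\min_{\text{recoveries}}\sum_{j,\mu}\|(R_jJ_\mu V)^\circ\|_2^2.\tag{2}
$$

Let $\gamma(x)$ be the largest signal among codes with $\Gamma\le x$, or zero if there are none. As $x\to0$, either $\gamma(x)=\Theta(x^\ell)$ for a rational $\ell\ge0$, or $\gamma$ vanishes and we set $\ell=\infty$. Put

$$
\alpha=\frac1{1-\min\{\ell,1/2\}}\in[1,2].\tag{3}
$$

**Result 3 (Scaling with bounded memory).** *If $\alpha<2$, then $T_q(\varepsilon)=\Theta(\varepsilon^{-\alpha})$. If $\alpha=2$, then $T_q(\varepsilon)$ is $O(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. The HL is attainable if and only if some code satisfies*

$$
V^\dagger J_\mu V\propto I,\qquad V^\dagger J_\mu^\dagger J_\nu V\propto I,\qquad V^\dagger GV\not\propto I.\tag{4}
$$

The constants depend on $\mathcal L_0$, $G$ and $q$. That (4) suffices is known [2]; the new statement is that it is necessary at every memory size. The theorem also reveals scalings that cannot occur with unlimited ancillas.

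**Result 4 (Intermediate exponents).** *For every rational $\alpha\in(1,2)$, there are a dissipator and a Pauli $G$ outside its footprint such that $T_0(\varepsilon)=\Theta(\varepsilon^{-\alpha})$.*

## III. Monitoring the Environment

As a toy example, take one qubit with signal $Z$ and jump operator $X$. The same dissipator is generated by the two jumps $(I\pm X)/\sqrt2$. We may therefore imagine that the environment measures $X$ at random times and announces the outcome, which can only help the learner. With an ancilla, the states for two values of $\theta$ can remain distinct after such a measurement. Without one, they become parallel.

In general, we monitor the environment in a way that depends on the current states. The learner then holds one of two pure states, which span a code $V$. The area $\Delta$ spanned by the two vectors measures the information still held in quantum form. The signal increases $\Delta$ at rate at most $\theta g(V)$, while a suitable monitoring contracts it at rate $\Omega(\Gamma(V))$. Classical evidence can be gained only by spending $\Delta$. Appendix D turns this into a potential argument, which Appendices E and F apply to prove Results 2 and 3. Appendix G proves Result 4 by building a singular system of quadratic equations into the dissipator.

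## IV. Hamiltonian Learning Inside the System

Our learner first identifies the heavy dissipator terms from the syndromes of single jumps. It then draws random stabilizer codes with $\log_2M+O(1)$ checks. For a given HDD term, such a code has probability $\Omega(1/M)$ of keeping that term logical while detecting all other Hamiltonian terms and the whole footprint.

On this event the corrected dynamics is, up to a small error, a rotation about one logical Pauli. Two experiments identify this Pauli with constant probability, which determines the physical term up to a stabilizer. The remaining bits are read from the direction of rotation in different syndrome sectors. No Bell pairs and no recursion over coefficient sizes are needed. Appendix C gives the details.

## V. Conclusion and Outlook

We have found the number of noiseless qubits needed for Heisenberg-limited HDD learning up to an additive constant, and the optimal scaling exponent for known noise at every memory size. Three points remain unsettled.

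**The logarithm at the SQL.** We do not know whether the logarithmic gap in Result 3 can be closed when $\alpha=2$. It is absent for the instances of Result 2.

**Dependence on sparsity.** We do not claim that the factor $M$ in Result 1 is optimal. More memory may reduce it.

**Finite control rates.** Our protocols use queries whose duration shrinks with $\varepsilon$. The lower bounds also hold with a minimum query duration, but need not be tight there.

## Appendix A: Related Work

**Metrology without ancillas.** Layden *et al.* [4] construct ancilla-free codes for commuting noise and give an example where no such code exists. Result 3, whose proof works in any finite dimension, shows that no ancilla-free protocol reaches the HL in that example. Liu and Yang [6] give sufficient conditions for the HL under unitary control, and Ref. [7] replaces ancillas by many probes.

The closest lower bound is due to Zhou [5]. For $N$ uses of a noisy qubit channel, without ancillas or intermediate measurements, the Fisher information is $O(N^{3/2})$. Zhou lists higher dimensions, feedforward and the dependence on ancilla size as open. Result 3 treats all three for Hamiltonian estimation in continuous time, with accuracy in place of Fisher information. Recent criteria with nuisance parameters [8, 9] address a different restriction. The fractional scaling of Ref. [10] concerns the number of parallel probes.

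**Learning.** Time $\widetilde O(M/\varepsilon)$ is achievable for noiseless sparse Hamiltonians [11, 12], and Lindbladians can be learned without ancillas at the SQL [13]. Our algorithm combines the random codes and heavy-support strategy of Ref. [1] with the idea of isolating a single Pauli term, which Abbas *et al.* [12] use for closed systems. Memory separations are known for learning states and Pauli channels [14, 15]. They concern the dependence on $n$, whereas ours changes the exponent of $\varepsilon$.

**Lower-bound tools.** We use learning trees as in Refs. [1, 14]. The area $\Delta$ is a concurrence. Its determinant law is standard [16] and was applied to quantum trajectories in Ref. [17]. Lemma 8 is an information–disturbance relation in the spirit of Ref. [18], in which one measurement of the environment must witness the disturbance. Trading signal against logical noise follows Ref. [19]. Counting eigenvalue signs, as in Lemma 7, is familiar from low-rank tomography [20].

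## Appendix B: Preliminaries

### 1. Notation

Let $\mathcal H$ be the space of the $n+q$ qubits, and $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. An *unraveling* of a Lindbladian is a representation $-i[H,\cdot]+\sum_\nu\mathcal D[L_\nu]$. Mixing the jumps by a unitary matrix preserves the generator. Adding a scalar to a jump changes it only by a Hamiltonian term. Also, $\mathcal D[I]=0$ and

$$
\mathcal D[L+L']+\mathcal D[L-L']=2\mathcal D[L]+2\mathcal D[L'].\tag{B1}
$$

We use two bounds from Ref. [1]: $\|e^{\tau\mathcal L}-\mathrm{id}-\tau\mathcal L\|_\diamond\le\frac12\tau^2\|\mathcal L\|_\diamond^2$ for every Lindbladian, and $\|\mathcal L\|_\diamond\le2M$ for Eq. (1).

### 2. Logical dynamics

The following standard lemma [1, 2] holds for a logical space of any dimension.

**Lemma 1 (Effective generator).** *Let $\mathcal L=-i[H,\cdot]+\sum_\mu\mathcal D[J_\mu]$. Encoding by $V$, querying for time $\tau$ and recovering, repeated $t/\tau$ times, implements $e^{t\mathcal L_{\rm eff}}$ up to diamond error $t\tau\|\mathcal L\|_\diamond^2$, where*
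$$\mathcal L_{\rm eff}=-i[V^\dagger HV,\cdot]+\sum_{j,\mu}\mathcal D[R_jJ_\mu V].$$

*Proof.* Write $R_jV=c_jI$. Then $\sum_j\bar c_jR_j=V^\dagger$, so the recovery $\mathcal R$ maps $OV\rho V^\dagger$ to $V^\dagger OV\rho$ for every operator $O$. It follows that $\mathcal R(\mathcal L(V\rho V^\dagger))=\mathcal L_{\rm eff}(\rho)$, and hence $\|\mathcal L_{\rm eff}\|_\diamond\le\|\mathcal L\|_\diamond$. Each round is therefore within $\tau^2\|\mathcal L\|_\diamond^2$ of $e^{\tau\mathcal L_{\rm eff}}$. ∎

### 3. Robust frequency estimation

**Lemma 2 (After Refs. [21, 22]).** *Consider a Lindbladian $-i\omega[P,\cdot]+\mathcal E$, with $P\ne I$ a known Pauli, $|\omega|$ below a known bound, and $\|\mathcal E\|_\diamond\le\xi/100$. Suppose its evolution can be implemented to diamond error $1/100$ for times up to $1/\xi$. Then stabilizer preparations and measurements estimate $\omega$ to accuracy $\xi$, with probability $1-\delta$, in time $O(\xi^{-1}\log(2/\delta))$.*

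*Proof.* Conjugate $P$ to $Z$ on one qubit. Suppose $|\omega-x|\le\varrho$ with $\varrho>\xi$. Evolve $|+\rangle$ for time $t=\pi/(4\varrho)$ and measure $X$ or $Y$. Each expectation is within $0.02$ of its value for $\mathcal E=0$. Thus $O(\log(1/\delta'))$ shots estimate $e^{2i\omega t}$, and hence $\sin\frac{\pi(\omega-x)}{2\varrho}$, to within $1/2$ with probability $1-\delta'$.

A nonnegative estimate implies $\omega\ge x-\varrho/3$, and a negative one implies $\omega\le x+\varrho/3$. The interval shrinks by a factor $2/3$, and we repeat until $\varrho\le\xi$. Taking $\delta'=2^{-j}\delta$ in the $j$th round from the end gives total time $\xi^{-1}\sum_j(2/3)^jO(j+\log(1/\delta))$. ∎

## Appendix C: HDD Learning Above the Threshold

**Theorem 1.** *Let $q\ge q_\star+3$ and $\varepsilon,\delta\in(0,1)$. A Clifford $q$-ancilla protocol achieves $|\widehat h_P-h_P|\le\varepsilon$ for all nonidentity $P\notin\mathcal F_D$, with probability at least $1-\delta$, in time $O(M\varepsilon^{-1}\log^3(2M/\delta))$.*

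Put
$$N=n+q,\qquad M'=\min\{M,4^n\},\qquad m=\lceil\log_2M'\rceil+2,\qquad \eta=\frac{\varepsilon}{200\sqrt M}.$$
The hypothesis gives $N\ge m+1$, and $|\mathcal S_H\cup\mathcal F_D|\le M'$. We regard $\mathcal L$ as acting on $N$ qubits.

### 1. Dissipator structure

**Lemma 3.** *In time $O(\eta^{-1}\log^2(2M/\delta))$, one can find a set $\widehat{\mathcal S}$ that, with probability $1-\delta/3$, satisfies $\{P:a_{PP}\ge\eta\}\subseteq\widehat{\mathcal S}\subseteq\mathcal S_D$.*

*Proof.* A query of duration $\tau$ conjugated by a random Pauli is a Pauli channel. It applies $P\neq I$ with probability $\tau a_{PP}+e_P$, where $\sum_P|e_P|\le2M^2\tau^2$.

For a Clifford $U$, let $\sigma_U(P)\in\mathbb F_2^N$ be the $X$-part of $U^\dagger PU$. Prepare $U|0^N\rangle$, make a twirled query, undo $U$ and measure. The outcome is $\sigma_U$ of the error. A *scan* repeats this for total time $t_1$ and returns the set $\Sigma_U$ of outcomes, with $0$ added.

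We make $O(\log(2M/\delta))$ scans with $t_1=O(\eta^{-1}\log(2M/\delta))$. If $2M^2\tau\le\eta/2$, a scan misses a given error of rate at least $\eta$ with probability at most $e^{-\eta t_1/2}$. It contains an error outside $\mathcal S_D\cup\{I\}$ with probability at most $2M^2\tau t_1$. For small $\tau$, with probability $1-\delta/6$, neither failure ever occurs.

The first two scans use $U=I$ and the Hadamard transform. Take as candidates the nonidentity Paulis whose $X$-part and $Z$-part both appeared. They lie in a fixed set of size at most $(|\mathcal S_D|+1)^2$. The other scans use independent uniform Cliffords, and we keep $P$ if $\sigma_U(P)\in\Sigma_U$ every time.

Every heavy term is kept. A candidate $P\notin\mathcal S_D$ passes a scan only if $\sigma_U(PQ)=0$ for some $Q\in\mathcal S_D\cup\{I\}$. This has probability at most $(M'+1)2^{-N}\le1/4$. A union bound removes all false candidates except with probability $\delta/6$. ∎

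### 2. Isolating one term

For a Clifford $U$, write $U^\dagger PU\propto X^xZ^y\otimes\bar P$, where the first factor acts on $m$ qubits, and call $x$ the syndrome of $P$. Call $P$ *logical* if $x=0$ and $\bar P\ne I$. In that case $U^\dagger PU=\chi Z^y\otimes\bar P$ with $\chi=\pm1$. Say that $U$ *isolates* $P$ if $P$ is logical and every other element of $\mathcal S_H\cup\mathcal F_D$ has nonzero syndrome.

For $b\in\mathbb F_2^m$, *sector $b$* is the encoding $V_b=U(|b\rangle\otimes I)$. To recover, undo $U$ and measure the first $m$ qubits, obtaining $b+x$. If $x\ne0$ is the syndrome of some $Q\in\widehat{\mathcal S}$, apply $U^\dagger QU$ for one such $Q$. Otherwise apply $X^x$. This uses no further qubits.

**Lemma 4.** *Let $P\notin\mathcal F_D$ be a nonidentity Pauli and $U$ a uniform Clifford.*

1. *$P$ is logical with probability at least $\frac342^{-m}$. Conditioned on any logical value of $U^\dagger PU$, it is isolated with probability at least $3/4$.*
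2. *If $U$ isolates $P$ and Lemma 3 succeeded, the effective generator in sector $b$ is*
$$-i\chi(-1)^{b\cdot y}h_P[\bar P,\cdot]+\mathcal E,\qquad\|\mathcal E\|_\diamond\le\varepsilon/100.$$

*Proof.* Of the $4^N-1$ nonidentity Pauli labels, $2^m(4^{N-m}-1)$ are logical. This gives the first bound.

Fix a logical image $v$ of $P$. The Clifford group is transitive on pairs of distinct nonidentity labels with a given symplectic product. So the image of any other $Q$ is uniform among the labels, other than $0$ and $v$, having a prescribed product with $v$. This linear constraint is independent of the $m$ syndrome bits, because $\bar P\neq I$. A fraction $2^{-m}$ of its solutions has zero syndrome, and removing $0$ and $v$ only lowers this fraction. The union bound gives failure probability $M'2^{-m}\le1/4$.

For the second claim, apply Lemma 1. Only $P$ survives in $V_b^\dagger HV_b$. The elements of $\mathcal S_D$ have distinct nonzero syndromes, so each logical jump comes from a single $Q\in\mathcal S_D$. It is a scalar if $Q\in\widehat{\mathcal S}$, and otherwise a multiple of a unitary. Thus $\|\mathcal E\|_\diamond\le2\sum_{Q\notin\widehat{\mathcal S}}a_{QQ}\le2\sqrt M\eta$. ∎

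### 3. Full learning algorithm

*Proof of Theorem 1.* Run Lemma 3. Below, use QEC steps $\tau\le\varepsilon/(800M^2)$, so that the error in Lemma 1 is at most $1/100$ for times up to $2/\varepsilon$.

*Candidate identification.* For each of $K=O(M\log(2M/\delta))$ independent uniform Cliffords, do the following.

1. In sector $0$, evolve the logical all-zero state for a uniformly random time in $[0,2/\varepsilon]$, rounded down to a multiple of $1/100$, and measure. Take the outcome as the $X$-part of $\bar P$. Repeat in the Hadamard basis for the $Z$-part.
2. If the guess is not $I$, apply Lemma 2 with $\xi=\varepsilon$ and failure probability $1/(2m+2)$ in sector $0$ and in each unit-vector sector $e_j$. Set $y_j=1$ if the estimates in sectors $0$ and $e_j$ have opposite signs.
3. Record the Pauli $U(Z^y\otimes\bar P)U^\dagger$, modulo sign, as a candidate.

Fix an HDD term with $|h_P|>\varepsilon$. It is isolated with probability at least $\frac9{16}2^{-m}$. The average of $\sin^2(h_Pt)$ over $[0,2/\varepsilon]$ is at least $3/8$. After subtracting the errors from $\mathcal E$, finite steps and rounding, each experiment in step 1 is correct with probability at least $3/8-0.04>1/3$. Step 2 then finds $y$ with probability at least $1/2$. Each draw therefore records $P$ with probability $\Omega(1/M)$, and all such terms are recorded with probability $1-\delta/3$.

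*Coefficient learning.* For each candidate $P$, draw a uniform Clifford conditioned on $U^\dagger PU=Z_N$. Apply Lemma 2 in sector $0$, with $\xi=\varepsilon$ and failure probability $1/10$. If $P\notin\mathcal F_D$, the estimate is $\varepsilon$-accurate with probability at least $\frac34\cdot\frac9{10}>\frac23$. The medians of $O(\log(K/\delta))$ repetitions are all accurate with probability $1-\delta/3$. Estimate every noncandidate by zero.

Lemma 3 costs $O(\sqrt M\varepsilon^{-1}\log^2(2M/\delta))$, and the other two stages cost $O(K\varepsilon^{-1}(m\log m+\log(K/\delta)))$. ∎

## Appendix D: Adaptive Distinguishability Bound

### 1. Potentials

A *pair* is a matrix $\Psi=(\psi_0\ \psi_1)$ of two unnormalized vectors in $\mathcal H$. Set
$$p_b=\|\psi_b\|^2,\qquad w=p_0+p_1,\qquad z=\langle\psi_0|\psi_1\rangle,\qquad\Delta=2\sqrt{\det\Psi^\dagger\Psi}\le w.$$
For $1\le a<2$, define

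$$
A=w-\frac{4|z|^2}w=\frac{(p_0-p_1)^2+\Delta^2}{w},\qquad B_a=\Delta^aw^{1-a}.\tag{D1}
$$

Pairs with $w=0$ are omitted throughout. For a matrix $E$ with two columns and singular values $s_1\ge s_2$, let $\operatorname{gap}E=s_1-s_2$.

**Lemma 5 (Loss under measurement).** *Let $\sum_jK_j^\dagger K_j=I$ and $\Psi_j=K_j\Psi$. Let $V$ be a code whose range contains $\psi_0$ and $\psi_1$, and put $\kappa=\frac12\sum_j(\operatorname{gap}K_jV)^2$. Then*

$$
\sum_jA(\Psi_j)=A(\Psi)-4\sum_jw_j\Big|\frac{z_j}{w_j}-\frac zw\Big|^2,\tag{D2}
$$

$$
\sum_jB_a(\Psi_j)\le\big(1-(2-a)\kappa\big)B_a(\Psi).\tag{D3}
$$

*Proof.* Since $\sum_jw_j=w$ and $\sum_jz_j=z$, Eq. (D2) is the variance identity. By Cauchy–Schwarz, the sum of $(p_0-p_1)^2/w$ over the pairs $\Psi_j$ is at least its value at $\Psi$. Together with (D1) and (D2), this gives $\sum_j\Delta_j^2/w_j\le\Delta^2/w$.

By multiplicativity of the determinant, $\Delta_j=s_1s_2\Delta$, where $s_1,s_2$ are the singular values of $K_jV$. Since $2s_1s_2=s_1^2+s_2^2-(s_1-s_2)^2$ and $\sum_j\|K_jV\|_2^2=2$, we get $\sum_j\Delta_j=(1-\kappa)\Delta$. Hölder's inequality now yields
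$$\sum_jB_a(\Psi_j)\le\Big(\sum_j\Delta_j\Big)^{2-a}\Big(\sum_j\frac{\Delta_j^2}{w_j}\Big)^{a-1}\le(1-\kappa)^{2-a}B_a(\Psi).$$
Concavity of $x^{2-a}$ gives (D3). ∎

### 2. From one step to the learning tree

Call an unraveling of $\mathcal L_0$ *$\Lambda$-bounded* if $\|H\|+\sum_\nu\|L_\nu\|^2\le\Lambda$. Its Kraus operators for a short step are
$$K_0=e^{-i\tau H}\Big(I-\tau\sum_\nu L_\nu^\dagger L_\nu\Big)^{1/2},\qquad K_\nu=\sqrt\tau L_\nu.$$
For $0<\theta\le1$, write $\Psi'=(\psi_0\ \psi_1')$ with $\psi_1'=e^{-i\tau\theta G}\psi_1$. Constants in $O(\tau^2)$ depend only on $\mathcal L_0$, $G$ and $\Lambda$.

**Lemma 6.** *Let $\Phi=A$ or $\Phi=A+B_a$. Suppose that for all sufficiently small $\tau$ and every pair with $w=1$, some $\Lambda$-bounded unraveling satisfies*
$$\sum_j\Phi(K_j\Psi')\le\Phi(\Psi)+r\tau+O(\tau^2).$$
*Then every $q$-ancilla protocol that distinguishes $\mathcal L_0$ from $\mathcal L_\theta$, with success probability $2/3$ under each, has $t_{\rm tot}\ge1/(9r)$.*

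*Proof.* We refine the decision tree and attach a pair to each node. Start with $\psi_0=\psi_1$ of squared norm $1/2$; the first instrument prepares the protocol's input. At each instrument, branch on the individual Kraus operators. Split each query into steps of length $\tau\le\tau_0$. At each step, replace $\Psi$ by the children $K_j\Psi'$, using the unraveling supplied for $\Psi/\sqrt w$. The protocol's decisions ignore the extra labels.

Under hypothesis $b$, the refined process reaches a node with probability $2p_b$. The weights of a node's children sum to its own weight, so $\sum_{\rm steps}w\tau\le t_{\rm tot}$.

Whichever unraveling is used, a step with its label discarded is within $O(\tau^2)$ of the true query in diamond norm. Replace the steps by true queries, starting from the leaves. Each replacement changes the output distribution by $O(w\tau^2)$, so the total change is $O(\tau_0t_{\rm tot})$. Hence $\sum_{\rm leaves}|p_0-p_1|\ge\frac13-O(\tau_0t_{\rm tot})$.

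The potential is zero at the root, scales linearly with $w$, and does not increase at instruments by Lemma 5. By (D1) and Cauchy–Schwarz,
$$\Big(\sum_{\rm leaves}|p_0-p_1|\Big)^2\le\sum_{\rm leaves}\Phi\le(r+O(\tau_0))\,t_{\rm tot}.$$
Let $\tau_0\to0$. ∎

An $\varepsilon$-accurate estimator distinguishes $\theta=0$ from $\theta=3\varepsilon$. We use this value of $\theta$ below, with $\varepsilon\le1/3$.

## Appendix E: Optimality of the Threshold

**Theorem 2.** *Let $0\le q\le q_\star-5$. There is a set $\mathcal S_D$ with $1+|\mathcal S_D|^2\le M$ and $Z_0\notin\mathcal F_D$ such that, for*
$$\mathcal L_\theta=-i\theta[Z_0,\cdot]+\sum_{P\in\mathcal S_D}\mathcal D[P],$$
*we have $T_q(\varepsilon)\ge1/(162\sqrt M\varepsilon^2)$ for all $\varepsilon\le1/3$, while $T_{q+2}(\varepsilon)=O(1/\varepsilon)$.*

### 1. The hard dissipator

Split the system into qubit $0$, a block $\mathsf B$ of $q+2$ qubits, and a block $\mathsf C$ of $n-q-3$ qubits. Let $W$ be the group, modulo phases, of Paulis that are trivial on qubit $0$, arbitrary on $\mathsf B$, and $Z$-type on $\mathsf C$. Then $|W|=2^{n+q+1}\le M/16$.

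Write $W=W_1\times W_2$ with $|W_1|\le|W_2|\le2|W_1|$, and choose $u\in W\setminus(W_1\cup W_2)$. Set
$$D_1=W_1\cup\{u\},\qquad D_2=(W_2\setminus\{I\})\cup u(W_1\setminus\{I\}).$$
These sets are disjoint, and $D_1D_2=W\setminus\{I\}$. Indeed, $W_1(W_2\setminus\{I\})$ covers $W\setminus W_1$, and the products with $u$ cover $W_1\setminus\{I\}$. Moreover,
$$k_D:=|D_1|+|D_2|\le2|W_1|+|W_2|\le3\sqrt{|W|}\le\sqrt M.$$

Take $\mathcal S_D=(D_1\setminus\{I\})\cup Z_0D_2$, so that $1+|\mathcal S_D|^2\le k_D^2\le M$. Its footprint contains $\mathcal Q:=Z_0(W\setminus\{I\})$ and lies in $\mathcal Q\cup(W\setminus\{I\})$. In particular, it omits $Z_0$.

### 2. Small memory exposes the signal to the footprint

**Lemma 7.** *For $\psi,\phi\in\mathcal H$, let $y_P=\operatorname{Im}\langle\psi|P|\phi\rangle$. Then $\sum_{Q\in\mathcal Q}y_Q^2\ge\frac12y_{Z_0}^2$.*

*Proof.* We have $y_P=\operatorname{tr}P(C_+-C_-)$, where $C_\pm$ are the system marginals of the vectors $(\psi\mp i\phi)/2$. These are positive semidefinite of rank at most $2^q$.

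Put $C=C_+-C_-$. For each basis state $x$ of $\mathsf C$, define on $\mathsf B$
$$Y_x=\langle0,x|C|0,x\rangle-\langle1,x|C|1,x\rangle.$$
This matrix has size $2^{q+2}$ and is a difference of two positive semidefinite matrices of rank at most $2^{q+1}$. So at least half its eigenvalues are nonpositive, and at least half are nonnegative. The same holds for $Y=\bigoplus_xY_x$, which has size $d=2^{n-1}$.

The matrix $Y$ lies in the span of $W$, and $\operatorname{tr}PY=y_{Z_0P}$ for $P\in W$. Its mean eigenvalue is $\lambda=y_{Z_0}/d$, and at least half its eigenvalues are at distance at least $|\lambda|$ from $\lambda$. Parseval's identity gives
$$\sum_{Q\in\mathcal Q}y_Q^2=d\,\|Y-\lambda I\|_2^2\ge\tfrac12d^2\lambda^2.\qquad∎$$

### 3. Proof of Theorem 2

For each $Q\in\mathcal Q$, choose $P\in D_1$ and $P'\in Z_0D_2$ with $PP'\propto Q$. Introduce the jumps
$$L_{Q,\pm}=\frac{P(I\pm Q)}{\sqrt{2k_D}},\qquad L_{Q,\pm}^\dagger L_{Q,\pm}=\frac{I\pm Q}{k_D}.$$
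By (B1), they generate $(\mathcal D[P]+\mathcal D[P'])/k_D$. Each Pauli is used at most $k_D$ times. Adding plain Pauli jumps at the remaining rates therefore gives an unraveling of $\mathcal L_0$.

Take a pair with $w=1$. Adjust the phase of $\psi_1$ so that $z'=\langle\psi_0|\psi_1'\rangle\in[0,\frac12]$, and define $y_P$ from $\psi_0,\psi_1'$. Since $z=\langle\psi_0|e^{i\tau\theta Z_0}|\psi_1'\rangle$,
$$A(\Psi')-A(\Psi)=4(|z|^2-z'^2)\le4\tau\theta|y_{Z_0}|+O(\tau^2).$$

The outcome $j=(Q,\pm)$ has $\operatorname{Im}z_j=\pm\tau y_Q/k_D$ and $w_j\le2\tau/k_D$. By (D2) and Lemma 7, the measurement lowers $A$ by at least
$$4\sum_j\frac{(\operatorname{Im}z_j)^2}{w_j}\ge\frac{4\tau}{k_D}\sum_{Q\in\mathcal Q}y_Q^2\ge\frac{2\tau}{k_D}y_{Z_0}^2.$$
As $4\theta|y|-2y^2/k_D\le2k_D\theta^2$, Lemma 6 applies with $r=18k_D\varepsilon^2$. This proves the lower bound.

With $q+2$ ancillas, entangle them maximally with $\mathsf B$, prepare $\mathsf C$ in $|+\cdots+\rangle$, and use qubit $0$ as the logical qubit. Every footprint Pauli compresses to zero, so the code corrects the noise [23] and has $g=1$. Lemmas 1 and 2 give time $O(1/\varepsilon)$. ∎

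## Appendix F: The Scaling Exponent

**Theorem 3.** *The exponent $\alpha$ in (3) is well defined and rational, and it equals 1 exactly when some code satisfies (4). If $\alpha<2$, then $T_q(\varepsilon)=\Theta(\varepsilon^{-\alpha})$. If $\alpha=2$, then $T_q(\varepsilon)$ is $O(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$.*

### 1. Logical errors are visible to the environment

**Lemma 8.** *There is a constant $\Lambda$, depending only on $\mathcal L_0$, such that every code $V$ has a $\Lambda$-bounded unraveling with*
$$\sum_\nu(\operatorname{gap}L_\nu V)^2\ge\Gamma(V)/24.$$

*Proof.* Shift each $J_\mu$ by a scalar so that $F_\mu=V^\dagger J_\mu V$ is traceless. This leaves $\Gamma$ unchanged, because $R_jV\propto I$. The shifts, the compensating Hamiltonian and a number $b>\max_\mu\|J_\mu\|$ can all be bounded independently of $V$. We construct two unravelings and let $S$ be the larger of their sums of squared gaps.

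*First unraveling.* Take $L_{\mu k}=\frac12(J_\mu+i^kbI)$ for $k=0,1,2,3$, which is valid by (B1). If $E$ has two columns and $\|E\|\le b$, then
$$(\operatorname{gap}E)^2=\frac{(s_1^2-s_2^2)^2}{(s_1+s_2)^2}\ge\frac{\|(E^\dagger E)^\circ\|_2^2}{2b^2}.$$
For $E=L_{\mu k}V$,
$$4(E^\dagger E)^\circ=(V^\dagger J_\mu^\dagger J_\mu V)^\circ+b\,i^{-k}F_\mu+b\,i^kF_\mu^\dagger.$$
The cross terms vanish when the squared norms are summed over $k$, leaving $\sum_k\|(E^\dagger E)^\circ\|_2^2\ge\frac12b^2\|F_\mu\|_2^2$. Thus $f_1:=\sum_\mu\|F_\mu\|_2^2\le4S$.

*Second unraveling.* After a unitary mixing of the jumps, $J_1V,\dots,J_rV$ are linearly independent and the remaining $J_\mu V$ vanish. If $r=0$, then $\Gamma=0$ and we are done. Otherwise define $E:\mathbb C^r\otimes\mathbb C^2\to\mathcal H$ by $E(|\mu\rangle\otimes v)=J_\mu Vv$. Expand in the Pauli matrices $\sigma_i$:
$$E^\dagger E=\omega\otimes I+\sum_{i=1}^3(\omega X_i+X_i\omega)\otimes\sigma_i.$$
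Here $\omega\succ0$ by linear independence, so the Hermitian matrices $X_i$ exist.

Let $f_2=\sum_i\operatorname{tr}\omega X_i^2$, and choose $i$ with $\operatorname{tr}\omega X_i^2\ge f_2/3$. Let $u_\nu$ be an orthonormal eigenbasis of $X_i$, with eigenvalues $x_\nu$, and replace the first $r$ jumps by $L_\nu=\sum_\mu(u_\nu)_\mu J_\mu$.

With $\omega_\nu=\langle u_\nu|\omega|u_\nu\rangle$, the matrix $(L_\nu V)^\dagger L_\nu V$ has $I$-coefficient $\omega_\nu$ and $\sigma_i$-coefficient $2\omega_\nu x_\nu$. Hence $s_1^2-s_2^2\ge4\omega_\nu|x_\nu|$ and $(s_1+s_2)^2\le4\omega_\nu$. The squared gap is at least $4\omega_\nu x_\nu^2$, and summing gives $f_2\le\frac34S$.

*A recovery.* Put $\Omega=\omega\otimes I$ and $X=\sum_iX_i\otimes\sigma_i$. Then
$$E^\dagger E+X\Omega X=(I+X)\Omega(I+X).$$
The maps $v\mapsto(Ev,\Omega^{1/2}Xv)$ and $\Omega^{1/2}(I+X)$ thus have the same Gram matrix. So there is an isometry $(U\ \,U')$ from $\mathcal H\oplus\mathbb C^{2r}$ into $\mathbb C^{r'}\otimes\mathbb C^2$, for some $r'\ge r$, with
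$$UE+U'\Omega^{1/2}X=\Omega^{1/2}(I+X).$$
Consequently, $\|UE-\Omega^{1/2}\|_2^2\le4\|\Omega^{1/2}X\|_2^2=8f_2$.

Set $R_j'=(\langle j|\otimes I)U$. The $2\times2$ blocks of $UE$ are the matrices $R'_jJ_\mu V$, and those of $\Omega^{1/2}$ are scalars. Therefore $\sum_{j,\mu}\|(R_j'J_\mu V)^\circ\|_2^2\le8f_2$.

The operators $V^\dagger$ and $R_j'(I-VV^\dagger)$ form a recovery. Its logical jumps are $F_\mu$ and $R_j'J_\mu V-R_j'VF_\mu$. Hence
$$\Gamma\le f_1+2(8f_2+f_1)\le24S.\qquad∎$$

### 2. The lower bound

**Lemma 9.** *Let $1\le a<2$. If every code satisfies $g^a\le C\,\Gamma^{a-1}$, with $\Gamma^0=1$, then*
$$T_q(\varepsilon)\ge\frac{2-a}{432\,C\,(12\varepsilon)^a}.$$

*Proof.* We verify the hypothesis of Lemma 6 for $\Phi=A+B_a$. Take a pair with $w=1$. Choose a code $V$ whose range contains the two vectors *after* the signal step, and write $\psi_0=Vb_0$, $\psi_1'=Vb_1$ and $c=\Delta(\Psi')\le1$.

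Up to a phase, $V^\dagger\psi_1=V^\dagger e^{i\tau\theta G}Vb_1$ equals $b_1+e$, where $\|e\|\le(\tau\theta g+O(\tau^2))\|b_1\|$. Projection cannot increase a Gram determinant, and $2\|b_0\|\|b_1\|\le1$. Thus
$$\Delta(\Psi)\ge2\,|\det(b_0,\ b_1+e)|\ge c-\tau\theta g-O(\tau^2).$$
The signal step preserves $p_0$ and $p_1$. By convexity of $x^2+x^a$, and since $2c+ac^{a-1}\le4c^{a-1}$,
$$\Phi(\Psi')-\Phi(\Psi)\le4c^{a-1}\tau\theta g+O(\tau^2).$$

Now use the unraveling of Lemma 8 for this $V$, so that $\kappa\ge\tau\Gamma/48$. With $\beta=(2-a)/48$, Lemma 5 gives
$$\sum_j\Phi(K_j\Psi')-\Phi(\Psi)\le\tau\,c^{a-1}(4\theta g-\beta\Gamma c)+O(\tau^2).$$

For $a=1$, the coefficient of $\tau$ is at most $4\theta C$. For $a>1$, it can be positive only if $g>0$, which forces $\Gamma>0$, and $c<4\theta g/(\beta\Gamma)$. It is then at most $(4\theta g)^a(\beta\Gamma)^{1-a}$. In both cases we may take $r=C(4\theta)^a/\beta$. ∎

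### 3. Proof of Theorem 3

*The exponent.* The sum in (2) does not depend on the Kraus representation, and $2\dim\mathcal H$ Kraus operators suffice. Codes with recoveries therefore form a compact real algebraic set. By the Tarski–Seidenberg theorem, $\gamma$ is semialgebraic.

We use the following fact [24]: a semialgebraic function $f$ on $(0,1)$ either vanishes near $0$, or $f(x)/x^\ell$ has a finite nonzero limit at $0$ for some rational $\ell$. Here $\ell\ge0$ because $\gamma$ is bounded. By compactness, $\ell=0$ exactly when some code has $\Gamma=0$ and $g>0$.

With $J_0=I$, we have $V^\dagger J_\mu^\dagger J_\nu V=\sum_j(R_jJ_\mu V)^\dagger R_jJ_\nu V$. Splitting each factor into its scalar and traceless parts and applying Cauchy–Schwarz gives

$$
\|(V^\dagger J_\mu^\dagger J_\nu V)^\circ\|_2=O\big(\sqrt{\Gamma(V)}\big)\qquad(\mu,\nu\ge0).\tag{F1}
$$

So $\Gamma=0$ implies the first two conditions in (4). The converse is the Knill–Laflamme theorem [23].

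*Lower bounds.* By the definition of $\ell$, all codes satisfy $g=O(\Gamma^{\min\{\ell,1/2\}})$, which is $g^\alpha=O(\Gamma^{\alpha-1})$. If $\alpha<2$, apply Lemma 9 with $a=\alpha$. If $\alpha=2$, then $g^a=g^{2-a}(g^2)^{a-1}=O(\Gamma^{a-1})$ uniformly in $a\in[1,2)$. Apply Lemma 9 with $a=2-1/\ln(1/\varepsilon)$.

*Upper bounds.* Fix a code and an optimal recovery. In Lemma 1, make the logical jumps traceless, and cancel the known Hamiltonian terms by a unitary after each round. As $\tau\to0$, we obtain, in a suitable basis, the generator
$$-i\theta g[Z,\cdot]+\mathcal E,\qquad\|\mathcal E\|_\diamond\le2\Gamma.$$
If $g>0$ and $\Gamma\le\varepsilon g/200$, Lemma 2 with $\xi=\varepsilon g$ estimates $\theta$ in time $O(1/(\varepsilon g))$.

For $\alpha<2$, use a code attaining $\gamma(x)$ at $x=c_0\varepsilon^\alpha$. Then $\Gamma/g=O(x^{1-\ell})$, which is at most $\varepsilon/200$ for a small constant $c_0$. The time is $O(\varepsilon^{-1-\alpha\ell})=O(\varepsilon^{-\alpha})$.

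For $\alpha=2$, choose a state $\rho$ and an observable $O$ with $\operatorname{tr}(O[G,\rho])\ne0$. For a small fixed $t_0$, the function $\theta\mapsto\operatorname{tr}(Oe^{t_0\mathcal L_\theta}\rho)$ has derivative bounded away from zero on $[-1,1]$. So $O(\varepsilon^{-2})$ repetitions suffice. ∎

## Appendix G: Every Rational Exponent Occurs

**Theorem 4.** *For integers $3\le k<p$, there are a dissipator and a Pauli $G\notin\mathcal F_D$ such that, with $q=0$, $\gamma(x)=\Theta(x^{k/(2p)})$. Hence $T_0(\varepsilon)=\Theta(\varepsilon^{-2p/(2p-k)})$.*

Every rational number in $(1,2)$ has the form $2p/(2p-k)$, so this proves Result 4. Constants below depend on $k$ and $p$.

### 1. A system of quadratic equations

Let $d\ge2p+4$ be a power of two. Name $p+2$ of the coordinates of $v\in\mathbb C^d$ as $v_0,\dots,v_p,v_*$, and call the others *dummy*. Let $Q_1,\dots,Q_r$ be the Hermitian matrices whose quadratic forms are the nonzero real and imaginary parts of
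$$|v_0|^2-\tfrac12\|v\|^2,\qquad\bar v_0v_{i+1}-\bar v_1v_i\ \ (1\le i<p),\qquad\bar v_0v_p,\qquad\bar v_0v_e\ \ (e\text{ dummy}),$$
each scaled to operator norm 1.

Pair the coordinates so that $\{0,k\}$ and $\{1,k-1\}$ are pairs and every other pair contains a dummy. Let $P_\star$ swap the members of each pair. With a suitable numbering of the basis, $P_\star$ is Pauli $X$ on one qubit.

We have $\operatorname{tr}P_\star Q_j=0$ for all $j$. Indeed, the only listed form that contains a product of two paired coordinates is $\bar v_0v_k-\bar v_1v_{k-1}$, and its two contributions cancel.

We claim that, for $\|v\|\le1$,

$$
\max_j|\langle v|Q_j|v\rangle|\le\zeta\quad\Longrightarrow\quad|\langle v|P_\star|v\rangle|=O(\zeta^{k/p}).\tag{G1}
$$

By homogeneity and $k<p$, it suffices to treat unit vectors and small $\zeta$. The first form gives $|v_0|\ge1/2$. The others show that $v_p$ and all dummy coordinates are $O(\zeta)$, and that $v_i=(\bar v_1/\bar v_0)^{i-1}v_1+O(\zeta)$ for $1\le i\le p$. Thus $|v_1|^p=O(\zeta)$, and
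$$\langle v|P_\star|v\rangle=2\operatorname{Re}(\bar v_0v_k+\bar v_1v_{k-1})+O(\zeta)=O(|v_1|^k+\zeta).$$
This proves (G1).

The bound is attained. For small $y>0$, let $v(y)$ have $v_i=y^i/\sqrt2$ for $0\le i\le p$, zero dummy coordinates, and $v_*$ chosen to normalize it. All forms vanish except $\bar v_0v_p=y^p/2$, while $\langle v|P_\star|v\rangle=2y^k$.

### 2. The dissipator

The system is $\mathbb C^2\otimes\mathcal K$, where $\mathcal K$ is the tensor product of $\mathbb C^d$ and a flag register of $f$ qubits, with $2^f>2r$. Fix distinct nonzero $s_1,\dots,s_r\in\mathbb F_2^f$, and call $s$ the *shift* of the flag Pauli $X^sZ^t$. The jumps are:

- (I) $I\otimes P\otimes X^sZ^t$, for all Paulis $P$, all $t$, and all $s\notin\{s_1,\dots,s_r\}$;
- (II) $I\otimes I\otimes X^{s_j}Z^t$, for all $j$ and $t$;
- (III) $Z\otimes Q_j\otimes X^{s_j}$, for all $j$.

The signal is $G=Z\otimes P_\star\otimes I$. It is not in $\mathcal S_D$, since the Paulis of type III have nonzero shift. A product of two support Paulis equal to $G$ would have to combine type II with type III for the same $j$. This would put $P_\star$ in the Pauli support of $Q_j$, which is false. Hence $G\notin\mathcal F_D$.

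### 3. Proof of Theorem 4

*Lower bound on $\gamma$.* Take $V=I\otimes v\otimes|0^f\rangle$ with $v=v(y)$, so that $g=2y^k$. To recover, measure the flag, and measure $\mathbb C^d$ in an orthonormal basis containing $v$. Apply $Z$ exactly when the flag is some $s_j$ and the other outcome is not $v$.

This corrects types I and II. It fails on type III only when the outcome is $v$, leaving the logical jump $\langle v|Q_j|v\rangle Z$. Thus $\Gamma=O(y^{2p})$, and $\gamma(x)=\Omega(x^{k/(2p)})$.

*Upper bound on $\gamma$.* Let $\Gamma(V)\le\zeta^2$ with $\zeta$ small. By (F1), the compression of each product $J_\mu^\dagger J_\nu$ is within $O(\zeta)$ of a scalar. More than half of all shifts occur in type I, so every shift is a sum of two of them. Products of type I jumps therefore span all operators of the form $I\otimes O$.

Take a Schmidt decomposition $V=\sum_iU_i\otimes e_i$. Here the $e_i\in\mathcal K$ are orthonormal, and the $2\times2$ matrices $U_i$ are Hilbert–Schmidt orthogonal, with $U_1$ the largest. Then
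$$U_1^\dagger U_i=V^\dagger(I\otimes|e_1\rangle\langle e_i|)V$$
is within $O(\zeta)$ of a scalar. For $i=1$, this shows that $U_1$ has a bounded inverse. For $i>1$, the matrix is traceless, so $U_i=O(\zeta)$. Hence $V=U\otimes e_1+O(\zeta)$ with $U$ unitary.

Products of types II and III include $Z\otimes Q_j\otimes Z^t$ for all $t$. These span the operators $Z\otimes Q_j\otimes|u\rangle\langle u|$. Writing $e_1=\sum_uv^{(u)}\otimes|u\rangle$, we obtain $\langle v^{(u)}|Q_j|v^{(u)}\rangle=O(\zeta)$ for all $j$ and $u$. By (G1),
$$g(V)\le\sum_u|\langle v^{(u)}|P_\star|v^{(u)}\rangle|+O(\zeta)=O(\zeta^{k/p}).$$
Thus $\ell=k/(2p)<1/2$, and Theorem 3 gives the stated time. ∎
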